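\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\DontPrintSemicolon
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\trans}{\mathsf{T}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\clip}{\mathrm{clip}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
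\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Horizon-Free Minimax Regret for Stochastic Shortest Path Problems with Linear Function Approximation and Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic shortest path (SSP) with $d$-dimensional linear function approximation and $A$ actions. We give an algorithm whose regret over $K$ episodes is $\tilde O(B_\star\sqrt{dK\min\{d,\log A\}}+B_\star d^5)$, where $B_\star$ is the unknown maximal optimal cost-to-go. The minimal cost enters this bound only through logarithms. The algorithm runs in polynomial time and follows stationary policies. A lower bound shows that the leading term is optimal for every $A$, up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{secIntro}

Linear function approximation (LFA) lets a reinforcement learning agent generalize across a state space that is too large to enumerate. \citet{vial} introduced it for stochastic shortest path (SSP), where the agent pays costs until it reaches a goal state. Let $d$ be the feature dimension, $K$ the number of episodes, $B_\star$ the maximal optimal cost-to-go, and $c_{min}$ the minimal cost. In its best case, their main theorem gives regret
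\begin{equation}\label{eqOld}
\tilde O\Big(\sqrt{B_\star^3d^3K/c_{min}}+B_\star^2d^3/c_{min}\Big).
\end{equation}
This case needs a fixed point oracle, and their general efficient implementation has regret of order $K^{5/6}$. One would like a single algorithm with three properties:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Minimax optimal:} the leading term is tight in $d$, $K$, $B_\star$, and the number of actions $A$.
\item \textit{Horizon-free:} no term of the regret is polynomial in $1/c_{min}$ or in the time needed to reach the goal.
\item \textit{Efficient and stationary:} the running time is polynomial and independent of the number of states, and the policies are stationary.
\end{itemize}
The role of $A$ deserves attention. The usual benchmark $\Omega(dB_\star\sqrt K)$ comes from an instance with exponentially many actions, whereas efficient algorithms enumerate the actions. When $A$ is polynomial in $d$, we show that this benchmark can be beaten by a factor of $\sqrt d$, up to logarithms.

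{\bf Contributions:} We obtain all three properties, with regret
\begin{equation}\label{eqNew}
\tilde O\Big(B_\star\sqrt{d\kappa K}+B_\star d^5\Big),\qquad \kappa=\min\{d,\log_2A\}.
\end{equation}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Layered fixed points:} Section \ref{secPlans} defines valid plans. These are optimistic approximate fixed points built from several levels of data.
\item \textit{Regret bound with oracle:} Section \ref{secRegret} assigns episodes to levels at random and holds out half of the data. This permits confidence radii of order $\sqrt\kappa$, and valid plans then yield \eqref{eqNew} (Proposition \ref{propRegret}).
\item \textit{Oracle implementation:} Section \ref{secOracle} computes valid plans by raising a ceiling on the value function slowly and tracking the fixed point as it moves (Proposition \ref{propOracle}). This gives our main result, Theorem \ref{thmMain}.
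\item \textit{Extensions:} Section \ref{secExtensions} gives a matching lower bound (Theorem \ref{thmLower}), and treats zero costs and adaptively chosen initial states.
\end{itemize}

\subsection{Related work}

{\bf SSP with LFA:} The closest work is \citet{chen}, which improved \eqref{eqOld} in two ways. Their efficient algorithm uses non-stationary policies and has leading term $\sqrt{d^3B_\star^2T_\star K}$, where $T_\star$ bounds the expected hitting time of the optimal policy. Their horizon-free algorithm is inefficient and has leading term $d^{3.5}B_\star\sqrt K$. They asked for stationary policies, and for an efficient algorithm that closes the gap to the lower bound. Our results answer both questions. For the different linear mixture model, \citet{min} proved the lower bound $\Omega(dB_\star\sqrt K)$ and \citet{di} matched it. The tabular minimax rate was settled by \citet{cohen} and \citet{tarbouriech}.

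{\bf Finite horizon LFA:} Optimistic least squares value iteration and its covering analysis are due to \citet{jin}. \citet{he} and \citet{voql} reduced the dimension dependence from $d^{3/2}$ to $d$. Like them, and following \citet{azar}, we split the regression error into the error on the optimal value function and a smaller remainder. Our regression weights follow \citet{zhougu}. \citet{zhang} obtained horizon-free regret $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ with an inefficient algorithm.

{\bf Linear bandits, finitely many actions:} \citet{auer} and \citet{chu} obtained $\sqrt{dK}$ regret, up to logarithms, for contexts fixed in advance. Their method uses levels whose designs are independent of their own noise, and we borrow this principle. Separating design from sampling also appears in \citet{zanette}. Our recursion across levels resembles the induction across epochs in \citet{monster}. Adaptively chosen contexts are studied by \citet{tjin}.

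\section{Preliminaries}\label{secPrelim}

{\bf Notation:} Let $[m]=\{1,\dots,m\}$, $\|x\|_Y=\sqrt{x^\trans Yx}$, and $x_-=\max\{-x,0\}$. We write $\Pi$ for clipping to $[0,1]$ and $\clip_h$ for clipping to $[-h,h]$. The symbols $\lesssim$ and $O$ hide absolute constants. The symbol $\tilde O$ also hides powers of $\log(dKB_\star/(c_{min}\delta))$, where $\delta\in(0,1)$ is the failure probability. It hides no dependence on the numbers of states or actions.

{\bf SSP:} An instance has a finite state set $\S$, a set $\A$ of $A\ge2$ actions, a transition kernel $P$, costs $c$, and an absorbing cost-free state $s_{goal}$. The letter $z=(s,a)$ always denotes a pair with $s\ne s_{goal}$. For $f:\S\to\R$, let $Pf(z)$ and $\V f(z)$ be the mean and variance of $f$ under $P(\cdot|z)$. A stationary policy is proper if it reaches $s_{goal}$ almost surely from every state. We use the two assumptions of \citet{vial}.

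\begin{ass}[Basic properties]\label{assBasic}
Some policy is proper, and $c(z)\in[c_{min},1]$ for all $z$, where $c_{min}>0$.
\end{ass}

Under this assumption the optimal cost-to-go $J^\star$ is finite and satisfies $J^\star(s)=\min_a(c+PJ^\star)(s,a)$ \citep{bertsekas}. We set $B_\star=\max\{1,\max_sJ^\star(s)\}$.

\begin{ass}[Linearity]\label{assLinear}
Let $d\ge2$. There are known features $\phi(z)\in\R^d$ and unknown $\theta,\mu(s')\in\R^d$ with $c(z)=\phi(z)^\trans\theta$ and $P(s'|z)=\phi(z)^\trans\mu(s')$. Writing $\mu f=\sum_sf(s)\mu(s)$, we have $\|\phi(z)\|_2\le1$, $\|\theta\|_2\le\sqrt d$, and $\|\mu f\|_2\le\sqrt d\|f\|_\infty$ for all $f$. The features of $s_{goal}$ are zero.
\end{ass}

{\bf Regret:} Episode $k\in[K]$ starts at $s_1^k$ and lasts until the goal is reached. The initial states form an arbitrary sequence, fixed before the interaction and revealed one at a time. At step $t$, counted across episodes, the agent plays $z_t=(s_t,a_t)$ and observes $c_t=c(z_t)$ and $s_t'\sim P(\cdot|z_t)$. If $T$ is the total number of steps, the regret is
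\[
R(K)=\sum_{t=1}^Tc_t-\sum_{k=1}^KJ^\star(s_1^k).
\]
The agent knows $K$ and $c_{min}$, but not $B_\star$.

\begin{rem}[Challenge 1]\label{remAdaptive}
A confidence radius of order $\sqrt{\log A}$ needs a design that is independent of the regression noise. In SSP, the state $s_t'$ determines both the noise of sample $t$ and the feature of sample $t+1$. Independence therefore fails even under a fixed policy.
\end{rem}

\begin{rem}[Challenge 2]\label{remVariance}
A horizon-free bound needs every regression target to have small total variance along the observed trajectories. Approximate fixed points can be shown to have this property. Intermediate iterates of least squares value iteration need not have it.
\end{rem}

\section{Layered optimistic fixed points}\label{secPlans}

The algorithm proceeds in \emph{runs}, each with fresh data and a guess $B\in\{1,2,4,\dots\}$ for $B_\star$. Doubling the guess is an idea from \citet{vial}. \emph{Within a run, $c$, $c_t$, and $\theta$ denote the original quantities divided by $B$.}

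{\bf Truncated problem:} A \emph{value function} is a map $V:\S\to[0,1]$ with $V(s_{goal})=0$. Its advantage is
\[
\Delta_V(s,a)=c(s,a)+PV(s,a)-V(s).
\]
Starting from zero, the iterates of $V\mapsto\min\{1,\min_a(c+PV)(\cdot,a)\}$ increase and stay below $J^\star/B$. Their limit is a nonrandom value function $J$ with
\begin{equation}\label{eqJ}
J\le J^\star/B,\qquad \Delta_J\ge0,\qquad \min_a\Delta_J(s,a)=0\ \text{ whenever }J(s)<1.
\end{equation}

{\bf Parameters:} For a large absolute constant $C$, let $\iota=C\log(dKB/(c_{min}\delta))$ and
\begin{gather*}
\bar R=\iota^5\sqrt{d\kappa K}+d^5\iota^{13},\qquad D=d^2\iota^3,\qquad \rho=\sqrt{D\bar R},\qquad \beta=\iota^3\sqrt\kappa,\qquad \gamma=\iota^3\sqrt d,\qquad \zeta=(d\iota)^{-2},\\
\bar T=\lceil(K+\iota^2\bar R)B/c_{min}\rceil,\qquad L=\lceil\log_2(K+1)\rceil,\qquad \ell=\lceil\log_2\bar T\rceil,\qquad N=2^\ell.
\end{gather*}
Here $\bar R$ is the target regret, $D$ bounds a log covering number, and $\bar T$ will bound the length of the run.

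{\bf Data:} There are levels $j=0,1,\dots,L$. Level $j$ has two datasets, a \emph{design set} $\cD_j$ and a \emph{holdout set} $\cD_j'$. Each stored step $t$ has a weight $\omega_t>0$. With $\phi_t=\phi(z_t)$, a dataset $\cD$ defines
\[
\Lambda_\cD=\frac Id+\sum_{t\in\cD}\omega_t\phi_t\phi_t^\trans,\qquad
\hat\mu_\cD f=\Lambda_\cD^{-1}\sum_{t\in\cD}\omega_t\phi_tf(s_t'),\qquad
\hat G_\cD f=\hat\mu_\cD f+\Lambda_\cD^{-1}\sum_{t\in\cD}\omega_t\phi_tc_t .
\]
Thus $\hat G_\cD f$ estimates $Gf=\theta+\mu f$. The uncertainty at level $j$ is measured with its design set: $u_j(z)=\|\phi(z)\|_{\Lambda_{\cD_j}^{-1}}$.

{\bf Bonuses:} Level $j$ \emph{consults} its own design set, with radius $b_{\cD_j}=\gamma u_j$. It also consults the holdout sets $\cD_i'$ for $1\le i<j$, with radii $b_{\cD_i'}=\beta u_i$. Let $b_j(z)$ be the smallest of these radii at $z$. The exploration bonus is
\[
x_j=\big(8+3(L-j)\big)\beta m_j,\qquad\text{where } m_0=u_0\ \text{ and }\ m_j=\min_{i\in[j]}u_i\ \text{ for }j\ge1.
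\]
For $j\ge2$ we have $b_j\le\beta m_{j-1}$ and $m_j\le m_{j-1}$. Hence
\begin{equation}\label{eqLadder}
2b_j\le x_{j-1}/4,\qquad x_j+2b_j\le x_{j-1}-\beta m_{j-1}\qquad(j\ge2).
\end{equation}

\begin{defn}[Valid plan]\label{defValid}
A level-$j$ plan consists of a value function $W$, a policy $\pi:\S\to\A$, and a variance estimate $\hat v\ge0$. It is valid outside $\cB\subset\S$ if the following hold.
\begin{enumerate}[label=(V\arabic*),leftmargin=*,itemsep=0pt,topsep=0pt]
\item If $s\notin\cB$ and $W(s)>0$, then $\Delta_W(s,a)\ge x_j(s,a)$ for all $a$.
\item If $s\notin\cB\cup\{s_{goal}\}$ and $W(s)<1$, then $\Delta_W(s,\pi(s))\le(x_j+2b_j)(s,\pi(s))$.
\item For all $z$, $|\hat v(z)-\V W(z)|\le\rho u_j(z)$.
\end{enumerate}
\end{defn}

The exceptional set $\cB$ lets us avoid a union bound over states. Every transition will enter it with negligible probability.

\section{Regret minimization with oracle}\label{secRegret}

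Algorithm \ref{algMain} describes one run, and the first run has $B=1$. Plans come from the oracle of Section \ref{secOracle}, which has two structural properties. First, the level-$j$ plan depends only on $\cD_j$ and the datasets of levels $1,\dots,j-1$. Second, its value function $W_j$ lies above a \emph{floor} $U$. The floor is $0$ for $j\le1$, and is the current $W_{j-1}$ for $j\ge2$.

\begin{algorithm}[t]
\caption{Regret minimization with oracle (one run with guess $B$)}\label{algMain}
Make all datasets empty\;
\For{each remaining episode}{
Observe the current state $s$, then draw $j\in[L]$ with probability $2^{j-1}/(2^L-1)$\;
\While{$s\ne s_{goal}$}{
Begin a segment, and call the oracle for a level-$j$ plan $(W,\pi,\hat v)$\;
\Repeat{$s=s_{goal}$, or the sum of $\omega_tu_j(z_t)^2$ over the segment is at least $\zeta$}{
\lIf{$W(s)=1$}{end this run and start a run with guess $2B$ from state $s$}
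Play $z_t=(s,\pi(s))$, observe $c_t$ and $s_t'$, and set $s\leftarrow s_t'$\;
Set $\omega_t=1/(\hat v(z_t)+\rho u_j(z_t)+1/\bar T)$\;
}
Toss a fair coin to decide whether the whole segment joins $\cD_j$ or $\cD_j'$\;
Set $j\leftarrow0$\;
}
}
\end{algorithm}

{\bf Segments:} Each segment follows one stationary deterministic policy, and the datasets stay fixed during it. The first segment of an episode has a random positive level. If it stops before the goal, level $0$ finishes the episode. Level $0$ never influences the other levels.

{\bf Holdout sets:} The design set $\cD_j$ does not depend on the noise in $\cD_j'$. Moreover, the coin tosses make $\Lambda_{\cD_j}$ and $\Lambda_{\cD_j'}$ agree to relative accuracy $1/\sqrt d$. We can therefore analyze the holdout regression with the independent matrix $\Lambda_{\cD_j}$, which resolves Remark \ref{remAdaptive}.

Lemma \ref{lemEvent} in Appendix \ref{appPrelim} provides a high probability event $\cE$ and exceptional sets $\cB_k$. A plan made during episode $k$ is called \emph{valid} if it is valid outside $\cB_k$. For the analysis, we regard the plans of all levels $1,\dots,L$ as made at the start of every episode. Let $\cH_j$ be the set of level-$j$ steps so far, and define
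\[
\Gamma_j=\sum_{t\in\cH_j}\Delta_J(z_t),\qquad X_j(V)=\sum_{\text{level-$j$ segments so far}}(J-V)(\text{first state of the segment}).
\]
In sums over steps or segments, $W$ and $U$ refer to the plan in force at that step or segment.

\begin{prop}[Regret from valid plans]\label{propRegret}
Suppose Assumptions \ref{assBasic} and \ref{assLinear} hold and $\cE$ occurs. Consider a time within the first $\bar T$ steps of a run at which all plans so far are valid. Then for every level $j$,
\begin{equation}\label{eqBudget}
\Gamma_j+X_j(W)+\sum_{t\in\cH_j}\V(J-W)(z_t)\lesssim\bar R,
\end{equation}
and all three terms are nonnegative. Furthermore, summing over the steps and episodes of the run so far,
\begin{equation}\label{eqRun}
\sum_tc_t\le\sum_kJ(s_1^k)+O(\iota\bar R).
\end{equation}
\end{prop}

\begin{proof}[Proof sketch]
The full proof is in Appendix \ref{appRegret}. By (V2), $\Gamma_j+X_j(W)$ is essentially at most the sum of $x_j+2b_j$. An elliptical potential argument bounds the sum of $x_j$. Where $U>0$, (V1) at level $j-1$ and \eqref{eqLadder} give $2b_j\le\Delta_U/4$, and this telescopes to about $(\Gamma_j+X_j(U))/4$. Steps with $U=0$ have little variance, so the larger radius $\gamma u_j$ is affordable there. Random assignment gives $X_j(U)\approx2X_{j-1}(W)$, and the resulting recursion in $j$ contracts.
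\end{proof}

\section{Oracle implementation}\label{secOracle}

Remark \ref{remVariance} suggests moving only through approximate fixed points. Algorithm \ref{algOracle} starts at the floor $U$ and imposes a ceiling $U+n/N$ at iteration $n$. With the exact operator $G$, each iterate would be within $1/N$ of the previous one. To preserve this at the observed states, we confine parameter increments to the polyhedron
\[
\mathcal P=\big\{v\in\R^d:\ |\phi(s_t',a)^\trans v|\le1/N\text{ for all $a\in\A$ and all $t$ in a consulted dataset}\big\}.
\]

\begin{algorithm}[t]
\caption{Computing a level-$j$ plan}\label{algOracle}
Let $U=0$ if $j\le1$; otherwise let $U$ be the value function this algorithm returns for level $j-1$\;
Set $V_0=U$, and set $w_0^\cD=\hat G_\cD V_0$ and $y_0^\cD=0$ for each consulted $\cD$\;
\For{$n=1,\dots,N$}{
\For{each consulted $\cD$}{
$\bar y_n^\cD=\frac1{\ell+1}\sum_{i=0}^\ell y^\cD_{2^i\lfloor(n-1)/2^i\rfloor}$\;
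$w_n^\cD=\argmin_{w\in w_{n-1}^\cD+\mathcal P}\|w-\hat G_\cD V_{n-1}-\bar y_n^\cD\|_{\Lambda_\cD}$\;
$y_n^\cD=w_n^\cD-\hat G_\cD V_{n-1}$\;
}
$Q_n=\max_{\cD\text{ consulted}}(\phi^\trans w_n^\cD-b_\cD)-x_j$\;
$V_n=\max\{U,\ \min\{U+n/N,\ \Pi\min_aQ_n(\cdot,a)\}\}$\;
}
\KwRet{$W=V_N$, \ $\pi(s)\in\argmin_aQ_N(s,a)$, \ $\hat v=\Pi\big(\phi^\trans\hat\mu_{\cD_j}(W^2)-(\Pi\,\phi^\trans\hat\mu_{\cD_j}W)^2\big)$}
\end{algorithm}

The constraint makes $w_n$ lag behind its regression target by a vector $y_n$. Controlling the lag is a pursuit problem with equal speeds and a noisy view of the target. For such problems, merely bounded noise can produce an unbounded lag \citep{rote}. Our noise has more structure: it is small over short stretches of iterations. We exploit this by steering toward an average of earlier lags, one from each dyadic scale.

A \emph{dyadic interval} is a set $\{q2^i+1,\dots,(q+1)2^i\}\subset[N]$. For a sequence $\xi$, write $\xi(I)=\sum_{p\in I}\xi_p$.

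\begin{lem}[Tracking]\label{lemTrack}
Fix an inner product on $\R^d$ and $n\le N$. Let $y_0=0$. For $p\in[n]$, let $y_p$ be the projection of $\bar y_p=\frac1{\ell+1}\sum_{i=0}^\ell y_{2^i\lfloor(p-1)/2^i\rfloor}$ onto a closed convex set that contains $y_{p-1}+\xi_p$. If $\|\xi(I)\|\le\Xi\sqrt{|I|/N}$ for all dyadic $I\subset[n]$, then $\|y_n\|\le16(\ell+1)^{3/2}\Xi$.
\end{lem}

\begin{prop}[Validity]\label{propOracle}
Suppose Assumptions \ref{assBasic} and \ref{assLinear} hold and $\cE$ occurs. Then all plans made within the first $\bar T$ steps of the run are valid.
\end{prop}

\begin{proof}[Proof sketch]
Both results are proved in Appendix \ref{appOracle}. Suppose the iterates so far satisfy (V1). They lie above the floor, so Proposition \ref{propRegret} implies that their differences from $J$ have total variance $O(\bar R)$. The difference of two iterates, clipped at $h$, has total variance $O(h\bar R)$ and hence regression error $O(\sqrt h)$. Lemma \ref{lemTrack} then bounds the next lag, which gives (V1) for the next iterate.
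\end{proof}

Combining the two propositions gives the main result.

\begin{thm}[End-to-end algorithm]\label{thmMain}
Suppose Assumptions \ref{assBasic} and \ref{assLinear} hold, and run Algorithm \ref{algMain} with Algorithm \ref{algOracle} as its oracle. With probability at least $1-\delta$, all episodes terminate and
\[
R(K)=\tilde O\Big(B_\star\sqrt{dK\min\{d,\log A\}}+B_\star d^5\Big).
\]
On the same event, all but $\tilde O(d^3)$ episodes use a single stationary deterministic policy, and the running time is polynomial in $d$, $A$, $K$, $B_\star/c_{min}$, and $\log(1/\delta)$.
\end{thm}

The leading term improves that of \eqref{eqOld} by a factor of $d\sqrt{B_\star/(\kappa c_{min})}$. It improves the leading term of the inefficient algorithm of \citet{chen} by a factor of $d^3/\sqrt\kappa$.

\begin{rem}[Complexity]\label{remComplexity}
We assume exact arithmetic. A plan requires at most $L^2N$ projections. Each is a convex quadratic program with $d$ variables and at most $2A\bar T$ linear constraints, so it is solvable in polynomial time \citep{kozlov}. The functions $V_n$ are evaluated only at observed states, at a cost of $O(AL^2d^2)$ each.
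\end{rem}

\section{Extensions}\label{secExtensions}

The proofs for this section are in Appendix \ref{appExtensions}.

{\bf Lower bound:} The next result shows that Theorem \ref{thmMain} is tight, up to logarithmic factors, once $K\ge d^9$.

\begin{thm}[Lower bound]\label{thmLower}
Let $d\ge3$, $A\ge2$, $B\ge2$, and $K\ge d\kappa$. For every algorithm, there are an instance satisfying Assumptions \ref{assBasic} and \ref{assLinear} with $c_{min}=1$ and $B_\star=B$, and a fixed sequence of initial states, such that $\E R(K)\ge B\sqrt{d\kappa K}/320$.
\end{thm}

{\bf Zero costs:} Since $c_{min}$ appears only in logarithms, the standard cost perturbation preserves the rate. In \citet{vial}, the same perturbation gave $K^{2/3}$ at best.

\begin{cor}[Zero costs]\label{corZero}
Allow $c_{min}=0$ in Assumption \ref{assBasic}, and let $J^\star$ be the cost-to-go of the best proper policy. Suppose a bound $T_\star\ge1$ on its expected hitting times is known. Then Theorem \ref{thmMain} holds for a perturbed version of the algorithm, with $KT_\star$ in place of $1/c_{min}$ in the logarithms and the running time.
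\end{cor}

{\bf Adaptive initial states:} If each initial state may depend on the past, we run the algorithm with $\kappa=d$. Theorem \ref{thmMain} then holds with regret $\tilde O(dB_\star\sqrt K+B_\star d^5)$.

\section{Conclusion}

For $K\ge d^9$, the minimax regret of SSP with LFA is $B_\star\sqrt{dK\min\{d,\log A\}}$ up to logarithmic factors, and it is attained in polynomial time with stationary policies. We do not claim that the additive term $B_\star d^5$ or the powers of the logarithm are optimal. We also do not determine the best dependence on $A$ for adaptive initial states.

\appendix

\section{Section \ref{secExtensions} details}\label{appExtensions}

Costs are not rescaled in this appendix.

\subsection{Lower bound}

We combine the hypercube instance of \citet{min} with a division into blocks, as in \citet{chu}. Let
\[
m=\min\{\lfloor\log_2A\rfloor,d-1\},\qquad n=\Big\lfloor\frac{d-1}m\Big\rfloor,\qquad \epsilon=\frac1{8B}\sqrt{\frac nK},\qquad p=\frac1B-m\epsilon.
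\]
Then $\kappa/2\le m\le\kappa$ and $d/3\le mn\le d-1$. Since $K\ge d\kappa$, we have $m\epsilon\le1/(8B)$.

The non-goal states are $[n]$. The actions are $\{\pm1\}^m$, with duplicates added to reach $A$. All costs equal $1$. For $\vartheta=(\vartheta_1,\dots,\vartheta_n)\in\{\pm1\}^{nm}$, the pair $(s,a)$ leads to the goal with probability
\[
q(s,a)=p+\epsilon a^\trans\vartheta_s\in[3/(4B),1/B],
\]
and otherwise to a uniform state in $[n]$. After padding with zeros, this is realized by
\begin{gather*}
\phi(s,a)=(1,\ e_s\otimes a/\sqrt m)/\sqrt2,\qquad \theta=(\sqrt2,0),\\
\mu(s_{goal})=\sqrt2\,(p,\ \epsilon\sqrt m\,\vartheta),\qquad \mu(s')=\sqrt2\,(1-p,\ -\epsilon\sqrt m\,\vartheta)/n\quad(s'\in[n]),
\end{gather*}
where $e_s$ is a standard basis vector of $\R^n$. If $\|f\|_\infty\le1$, then $\|\mu f\|_2^2\le2+8\epsilon^2m^2n\le2+n/32\le d$. So both assumptions hold.

Every policy is proper and $J^\star=B$ on $[n]$. The gap $(c+PJ^\star)(s,a)-J^\star(s)$ equals $2B\epsilon$ times the number of coordinates in which $a$ and $\vartheta_s$ differ. Since $\E T<\infty$, optional stopping shows that $\E R(K)$ is the expected sum of these gaps.

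Draw $\vartheta$ and the initial states independently and uniformly. Continue the interaction after episode $K$ with a fixed action. Each $s_t$ is then uniform and independent of $\vartheta$ and of the earlier states, actions, and goal indicators. Fix $t\le\lceil KB/8\rceil$. Markov's inequality for the number of goal visits gives $\Pr(T<t)\le(t-1)/(BK)\le1/8$.

Now flip one coordinate of $\vartheta_s$. By the chain rule and $q(1-q)\ge3/(8B)$, the relative entropy between the two laws of the first $t-1$ steps is at most
\[
\frac{t-1}n\cdot\frac{(2\epsilon)^2}{3/(8B)}\le\frac1{48}.
\]
By Pinsker's inequality, their total variation distance is at most $1/8$. So each coordinate of $a_t$ differs from that of $\vartheta_{s_t}$ with probability at least $7/16$. With probability at least $1/4$, it differs and $t\le T$. Therefore
\[
\E R(K)\ge2B\epsilon\cdot\frac m4\cdot\frac{KB}8=\frac{Bm\sqrt{nK}}{128}\ge\frac{B\sqrt{d\kappa K}}{320}.
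\]
Some $\vartheta$ and some sequence of initial states attain this average, which proves Theorem \ref{thmLower}. \qed

On these instances $\E T^2\lesssim K^2B^2$. An event of probability $K^{-2}$ thus contributes $O(B)$ to $\E R(K)$, so the lower bound also applies to high probability guarantees.

\subsection{Zero costs and adaptive initial states}

Let $\epsilon=1/(KT_\star)$, and give the algorithm the costs $c_\epsilon=(1-\epsilon)c+\epsilon\in[\epsilon,1]$. They are linear with parameter $(1-\epsilon)\theta+\epsilon\mu\mathbf 1$, whose norm is at most $\sqrt d$. We have $c\le c_\epsilon\le c+\epsilon$, so the perturbed optimal cost-to-go is at most $J^\star+1/K$. Hence the true regret exceeds the perturbed regret by at most $1$, and Theorem \ref{thmMain} gives Corollary \ref{corZero}.

The proof of Theorem \ref{thmMain} uses that the initial states are fixed only to establish (E5) below when $\kappa<d$. This justifies the claim about adaptive initial states.

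\section{Proof preliminaries}\label{appPrelim}

\subsection{Additional notation}

Fix a run and condition on everything before it. Number its episodes and steps from $1$, and treat the state at which it begins as an initial state. We consider only its first $\bar T$ steps.

No hidden constant depends on $C$, which is chosen last. We may thus assume that $\iota$ exceeds any given absolute constant, as well as the logarithm of any fixed power of $dKB\iota/(c_{min}\delta)$. In particular, $8+3L\le\iota$ and $\ell+1\le\iota$. The parameters satisfy
\begin{equation}\label{eqParams}
D\le\rho,\qquad \sqrt d/\rho\le\zeta,\qquad d^{3/2}\iota^5\rho\le\bar R,\qquad d^3\iota^{10}\le\bar R.
\end{equation}

Let $u_t$ be the value of $u_j(z_t)$ used at step $t$. Each $u_j$ is nonincreasing in time. We have $\omega_t\le\bar T$, and $\|\phi(z)\|_2\ge d^{-1/2}$ because $\phi(z)^\trans\mu\mathbf 1=1$. It follows that
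\begin{equation}\label{eqBasic}
I/d\preceq\Lambda_\cD\preceq(1+\bar T^2)I,\qquad e^{-\iota}<u_j\le\sqrt d,\qquad \omega_tu_t\le1/\rho,\qquad \omega_tu_t^2\le\zeta.
\end{equation}
In particular, the sum of $\omega_tu_t^2$ over a segment is at most $2\zeta$.

Write $P_tf=Pf(z_t)$, $\V_tf=\V f(z_t)$, and $\eta_t(f)=f(s_t')-P_tf$. For a set of steps $\cH$, let $\V_\cH f=\sum_{t\in\cH}\V_tf$. For a dataset $\cD$, define a noise vector and a seminorm by
\[
E_\cD f=\sum_{t\in\cD}\omega_t\phi_t\eta_t(f),\qquad \sigma_\cD(f)^2=\sup_{\|y\|_{\Lambda_\cD}\le1}\sum_{t\in\cD}(\omega_ty^\trans\phi_t)^2\,\V_tf.
\]
Let $j_k$ be the level drawn in episode $k$, and $W_i^k$ the level-$i$ value function at the start of that episode.

Let $\cV$ consist of $0$, $J$, and every function given by the formulas for $Q_n$ and $V_n$ in Algorithm \ref{algOracle}, including the recursion for $U$. Here $j$ and $n$ are arbitrary, each vector $w$ is arbitrary subject to $\|w\|_2\le d\bar T^3$, and each $\Lambda_{\cD_i}^{-1}$ is an arbitrary symmetric matrix between $0$ and $dI$. This class is nonrandom.

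Let $\psi_h(x)=\int_0^x\clip_h$ be the Huber function. Let $o_V(s)=\max_a(\Delta_V(s,a))_-$, with $o_V(s_{goal})=0$. A \emph{test function} is one of the following, or its absolute value:
\begin{gather*}
V,\quad V^2,\quad V-V',\quad(1-J+V)^2,\quad o_V,\quad\clip_h(V-V'),\quad\psi_h(V-V'),\\
\clip_{2h}(V-V'')-\clip_h(V-V')-\clip_h(V'-V''),
\end{gather*}
where $V,V',V''\in\cV$ and $h\in\{1,1/2,1/4,\dots,1/N\}$.

\subsection{Concentration}

The following lemma is proved in Appendix \ref{appOther}. Its proof does not assume that any plan is valid.

\begin{lem}[Good event]\label{lemEvent}
There is an event $\cE$ of probability at least $1-\delta/(2B)$ on which the following hold throughout the first $\bar T$ steps. In (E1) and (E2), $f$ is any test function and $h\ge\max\{\|f\|_\infty,1/N\}$. When $f=J$, one may replace $D$ by $d\iota$ in both.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=2pt,topsep=0pt]
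\item Let $\cH$ be the set of all steps so far, some $\cH_j$, or a dataset. Then $|\sum_{t\in\cH}\eta_t(f)|\lesssim\sqrt{D\V_\cH f}+Dh$. This also holds, with $h=4$, for the segment-dependent functions $J-V$ and $(1-J+V)^2$ with $V\in\{W,U\}$.
\item For each dataset $\cD$, $\|E_\cD f\|_{\Lambda_\cD^{-1}}\lesssim\sqrt D\,\sigma_\cD(f)+h$.
\item For each $j$, $(1-\frac1{2\sqrt d})\Lambda_{\cD_j}\preceq\Lambda_{\cD_j'}\preceq(1+\frac1{2\sqrt d})\Lambda_{\cD_j}$.
\item Only $O(\iota)$ episodes have $j_k\le2$. For $1\le i<j\le\min\{i+2,L\}$,
\[
\sum_{k:\,j_k=j}(J-W_i^k)(s_1^k)\le2^{j-i}X_i(W)+O(\sqrt{K\iota}).
\]
\item There are sets $\cB_1\subset\cB_2\subset\cdots$ with $P(\cB_k|z)\le e^{-\iota}$ for all $z$. The set $\cB_k$ contains no initial state and no state visited during episode $k$. At the start of episode $k$, for all $i\in[L]$ and all $z=(s,a)$ with $s\notin\cB_k$,
\[
|\phi(z)^\trans\Lambda_{\cD_i'}^{-1}E_{\cD_i'}J|\lesssim\sqrt{\kappa\iota}\,\big(1+\sigma_{\cD_i'}(J)^2\big)\,u_i(z).
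\]
\end{enumerate}
\end{lem}

We work on $\cE$ until Appendix \ref{appOther}, and record two consequences. First, (E3), \eqref{eqBasic}, and the growth of the design matrices give
\begin{equation}\label{eqCoefficient}
\omega_t|y^\trans\phi_t|\le2\|y\|_{\Lambda_\cD}/\rho\qquad(t\in\cD,\ y\in\R^d).
\end{equation}
Second, if $0\le f\le h$, then $\V_tf\le hP_tf$. So for nonnegative test functions, (E1) implies
\begin{equation}\label{eqChernoff}
\sum_{t\in\cH}P_tf\lesssim\sum_{t\in\cH}f(s_t')+Dh,\qquad \sum_{t\in\cH}f(s_t')\lesssim\sum_{t\in\cH}P_tf+Dh.
\end{equation}

\subsection{Simple results}

\begin{clm}[Potential]\label{clmPotential}
For each $j$, $\sum_{t\in\cH_j}\omega_tu_t^2\le d\iota$. At most $d^3\iota^4\le\bar R$ segments, counting the current one, have not ended at the goal. The same bound holds for the number of level-$0$ segments.
\end{clm}
\begin{proof}
Let $M=\Lambda_{\cD_j}+\Lambda_{\cD_j'}$, so $M\preceq3\Lambda_{\cD_j}$ by (E3). Consider a segment, possibly unfinished, with $Y=\sum\omega_t\phi_t\phi_t^\trans$ and $q=\sum\omega_tu_t^2\le2\zeta$. Adding $Y$ to $M$ increases $\log\det M$ by at least $\log(1+\mathrm{tr}(M^{-1}Y))\ge\log(1+q/3)\ge q/6$. The total increase is at most $d\log(1+d\bar T^2)\le d\iota/6$, which proves the first bound.

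Except for the last segment, a segment that misses the goal has $q\ge\zeta$. There are at most $d\iota/\zeta=d^3\iota^3$ of these per level, and each level-$0$ segment follows one of them.
\end{proof}

\begin{clm}[Regression]\label{clmRegression}
For a dataset $\cD$ and $f,h$ as in Lemma \ref{lemEvent},
\begin{align}
\|(\hat\mu_\cD-\mu)f\|_{\Lambda_\cD}&\lesssim\sqrt D\,\sigma_\cD(f)+h\lesssim\sqrt{\V_\cD f/\bar R}+h,\label{eqRegression}\\
\|\mu f\|_{\Lambda_\cD}&\lesssim h+\frac1\rho\sum_{t\in\cD}|f(s_t')|.\label{eqUnseen}
\end{align}
\end{clm}
\begin{proof}
Linearity gives $(\hat\mu_\cD-\mu)f=\Lambda_\cD^{-1}(E_\cD f-\mu f/d)$, and $\|\mu f/d\|_{\Lambda_\cD^{-1}}\le h$. By \eqref{eqCoefficient}, $\sigma_\cD(f)\le2\sqrt{\V_\cD f}/\rho$. Now (E2) and $\rho^2=D\bar R$ give \eqref{eqRegression}. Using \eqref{eqCoefficient} with $y=\mu f$, we also have
\[
\|\mu f\|_{\Lambda_\cD}^2\le h^2+\sum_{t\in\cD}\omega_t|\phi_t^\trans\mu f|\,P_t|f|\le h^2+\frac2\rho\|\mu f\|_{\Lambda_\cD}\sum_{t\in\cD}P_t|f|.
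\]
Solving this inequality and applying \eqref{eqChernoff} and $D\le\rho$ gives \eqref{eqUnseen}.
\end{proof}

\begin{clm}[Comparison]\label{clmCompare}
A valid plan made in episode $k$ has $W\le J$ outside $\cB_k$. If $j\ge2$, $k'\le k$, and the plans of $W_{j-1}^{k'}$ and $W_j^k$ are valid, then $W_{j-1}^{k'}\le W_j^k$ outside $\cB_k$.
\end{clm}
\begin{proof}
Let $(V,V')$ be $(W,J)$ or $(W_{j-1}^{k'},W_j^k)$. Suppose $V-V'$ has a positive maximum over $\S\setminus\cB_k$, attained at $s$. Then $V(s)>0$ and $V'(s)<1$.

Some action $a$ satisfies $\Delta_V(s,a)-\Delta_{V'}(s,a)>e^{-\iota}$. For the first pair, this follows from (V1), \eqref{eqJ}, and \eqref{eqBasic}. For the second, it follows from (V1), (V2), \eqref{eqLadder}, and \eqref{eqBasic}, since $x_{j-1}$ is nonincreasing in time. However, this difference equals $P(V-V')(s,a)-(V-V')(s)$, which is at most $P(\cB_k|s,a)\le e^{-\iota}$. This is a contradiction.
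\end{proof}

\subsection{Total variance}

Fix a level $j$ and a number $r\ge\bar R$ with $\Gamma_j\le r$. Let $V$ be a member of $\cV$ or one of the segment-dependent functions $W,U$. We call $V$ \emph{$r$-regular at level $j$} if
\[
X_j(V)\le r\qquad\text{and}\qquad\sum_{t\in\cH_j}(\Delta_V(z_t))_-\le r.
\]

\begin{lem}[Total variance]\label{lemVariance}
If $V$ is $r$-regular at level $j$, then $\V_{\cH_j}(J-V)\lesssim r$ and
\begin{equation}\label{eqTelescope}
\Big|\sum_{t\in\cH_j}\Delta_V(z_t)-\Gamma_j-X_j(V)\Big|\lesssim\sqrt{\bar Rr}.
\end{equation}
If $V,V'\in\cV$ are both $r$-regular and $h\in\{1,1/2,1/4,\dots,1/N\}$, then $\V_{\cH_j}\clip_h(V-V')\lesssim hr$.
\end{lem}
\begin{proof}
All sums are over $\cH_j$. Let $f=J-V$ and $g=1-f\in[0,2]$. Then
\[
\V_tf=-\eta_t(g^2)+\big[g(s_t')^2-g(s_t)^2\big]+\big[g(s_t)^2-(P_tg)^2\big].
\]
Since $\V_t(g^2)\le16\V_tf$, (E1) bounds the sum of the first terms by $O(\sqrt{D\V_{\cH_j}f}+D)$. The second terms telescope within each segment. A segment starting at $s$ contributes at most $1-g(s)^2\le2f(s)$, plus $3$ if it has not reached the goal. By Claim \ref{clmPotential}, these contributions total at most $5r$. Finally, $g(s_t)-P_tg=\Delta_J(z_t)-\Delta_V(z_t)$, so the third term is at most $4\Delta_J(z_t)+4(\Delta_V(z_t))_-$. Thus $\V_{\cH_j}f\lesssim r+\sqrt{D\V_{\cH_j}f}$, which gives $\V_{\cH_j}f\lesssim r$.

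Next, sum the identity $\Delta_V(z_t)-\Delta_J(z_t)=f(s_t)-f(s_t')+\eta_t(f)$. Claim \ref{clmPotential} and (E1) give \eqref{eqTelescope}. Together with regularity, this implies $\sum_t|\Delta_V(z_t)|\lesssim r$.

For the last statement, let $f=V-V'$ and $\psi=\psi_h$. We have shown that $\V_{\cH_j}f\lesssim r$ and $\sum_t|P_tf-f(s_t)|\lesssim r$. Since $\psi$ is convex with a $1$-Lipschitz derivative,
\[
\psi(y)\ge\psi(x)+\psi'(x)(y-x)+\tfrac12(\psi'(y)-\psi'(x))^2.
\]
Take $x=P_tf$ and $y=f(s')$, and average over $s'\sim P(\cdot|z_t)$. This yields
\[
\tfrac12\V_t\clip_h(f)\le P_t\psi(f)-\psi(P_tf)=-\eta_t(\psi(f))+\big[\psi(f(s_t'))-\psi(f(s_t))\big]+\big[\psi(f(s_t))-\psi(P_tf)\big].
\]
The function $\psi$ is $h$-Lipschitz, and $\psi(f)$ lies in $[0,h]$ and vanishes at the goal. The three sums are therefore at most $O(h\sqrt{Dr}+Dh)$, $h\bar R$, and $O(hr)$, respectively.
\end{proof}

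\section{Proof of Proposition \ref{propRegret}}\label{appRegret}

Fix $j$. States visited in episode $k$ lie outside $\cB_k$. At these states, Claim \ref{clmCompare} gives $U\le W\le J$, so $0\le X_j(W)\le X_j(U)$. Also $\Delta_W(z_t),\Delta_U(z_t)\ge0$. This follows from (V1) when the value at $s_t$ is positive, and is immediate when it is zero.

Set $r=\Gamma_j+X_j(U)+\bar R$. Then $W$ and $U$ are $r$-regular, and the zero function is $(K+r)$-regular. Lemma \ref{lemVariance} gives
\begin{equation}\label{eqVariances}
\V_{\cH_j}(J-W)+\V_{\cH_j}(J-U)\lesssim r,\qquad \V_{\cH_j}J+\V_{\cH_j}W\lesssim K+r.
\end{equation}

{\bf Sum of bonuses:} By (V3), $1/\omega_t\le\V_tW+2\rho u_t+1/\bar T$. For any $\cH\subset\cH_j$, Cauchy--Schwarz and Claim \ref{clmPotential} give $(\sum_\cH u_t)^2\le d\iota(\V_\cH W+1+2\rho\sum_\cH u_t)$. Therefore
\begin{equation}\label{eqSumU}
\sum_{t\in\cH}u_t\lesssim\sqrt{d\iota\,\V_\cH W}+d\iota\rho.
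\end{equation}
Since $x_j(z_t)\le\iota\beta u_t$, \eqref{eqVariances} and \eqref{eqParams} imply
\begin{equation}\label{eqSumX}
\sum_{t\in\cH_j}x_j(z_t)\lesssim\iota^4\sqrt\kappa\Big(\sqrt{d\iota(K+r)}+d\iota\rho\Big)\lesssim\sqrt{\bar Rr}.
\end{equation}

{\bf Sum of radii:} If $U(s_t)>0$, then $j\ge2$. In this case \eqref{eqLadder} and (V1) at level $j-1$ give $2b_j(z_t)\le\Delta_U(z_t)/4$.

Let $\cH$ be the set of remaining steps in $\cH_j$. For $t\in\cH$, we have $\V_tU\le P_tU\le\Delta_U(z_t)$. So $\V_\cH U\lesssim r$ by \eqref{eqTelescope}, and $\V_\cH W\lesssim r$ by \eqref{eqVariances}. Using $b_j(z_t)\le\gamma u_t$, \eqref{eqSumU}, and \eqref{eqParams}, we get $\sum_\cH b_j(z_t)\lesssim\sqrt{\bar Rr}$. Adding the two cases and applying \eqref{eqTelescope} to $U$,
\begin{equation}\label{eqSumB}
\sum_{t\in\cH_j}2b_j(z_t)\le\tfrac14\big(\Gamma_j+X_j(U)\big)+O\big(\sqrt{\bar Rr}\big).
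\end{equation}

{\bf Recursion over levels:} A step is taken only when $W(s_t)<1$, so (V2) applies at every step. Combining it with \eqref{eqTelescope} for $W$, \eqref{eqSumX}, and \eqref{eqSumB},
\[
\Gamma_j+X_j(W)\le\tfrac14\big(\Gamma_j+X_j(U)\big)+O\big(\sqrt{\bar Rr}\big)\le\tfrac13\big(\Gamma_j+X_j(U)\big)+O(\bar R).
\]
For $j\le1$, Claim \ref{clmPotential} and (E4) show that there are $O(\bar R)$ segments, so $X_j(U)\lesssim\bar R$. For $j\ge2$, (E4) gives $X_j(U)\le2X_{j-1}(W)+O(\bar R)$, and hence
\[
\tfrac23\Gamma_j+X_j(W)\le\tfrac23X_{j-1}(W)+O(\bar R).
\]
It follows that $X_j(W)$, $X_j(U)$, and $\Gamma_j$ are $O(\bar R)$, uniformly in $j$. Thus $r\lesssim\bar R$, and \eqref{eqVariances} completes the proof of \eqref{eqBudget}.

{\bf Completing the proof:} We have $c_t=\Delta_J(z_t)+J(s_t)-J(s_t')+\eta_t(J)$. Sum over all steps, and use $J\ge0$, (E1) for $J$, and \eqref{eqVariances}:
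\[
\sum_tc_t-\sum_kJ(s_1^k)\le\sum_{j=0}^L\Gamma_j+O\Big(\sqrt{d\iota(L+1)(K+\bar R)}+d\iota\Big)\lesssim\iota\bar R.
\]
This is \eqref{eqRun}. \qed

\section{Proofs for Section \ref{secOracle}}\label{appOracle}

\subsection{Proof of Lemma \ref{lemTrack}}

Let $v_p=y_p-y_{p-1}$ for $p\le n$, and set $v_p=\xi_p=0$ for $n<p\le N$. For dyadic $I$, the set $I\cap[n]$ is a disjoint union of dyadic intervals of distinct lengths. So $\|\xi(I)\|\le4\Xi\sqrt{|I|/N}$ for every dyadic $I\subset[N]$. Summing over all of them gives $\sum_I\|\xi(I)\|^2\le16(\ell+1)\Xi^2$. Define $Y^2=\sum_I\|v(I)\|^2$.

For $p\le n$, the projection satisfies $\langle y_p-\bar y_p,v_p-\xi_p\rangle\le0$. Moreover, $(\ell+1)(y_p-\bar y_p)=\sum_{I\ni p}\sum_{q\in I,\,q\le p}v_q$. Summing over $p$,
\begin{equation}\label{eqEnergy}
\sum_I\ \sum_{q,p\in I,\ q\le p}\langle v_q,v_p\rangle\ \le\ \sum_I\ \sum_{q,p\in I,\ q\le p}\langle v_q,\xi_p\rangle.
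\end{equation}
The inner sum on the left is at least $\|v(I)\|^2/2$, so the left side is at least $Y^2/2$.

On the right we use a dyadic decomposition, as in estimates for the integrals of \citet{young}. Group the pairs $q<p$ by the smallest dyadic interval $I'$ containing both. Then $q$ lies in its left half $I_1'$ and $p$ in its right half $I_2'$. Hence the intervals $I$ of any one length contribute at most
\[
\sum_p\|v_p\|\|\xi_p\|+\sum_{|I'|\ge2}\|v(I_1')\|\,\|\xi(I_2')\|\le2Y\Big(\sum_I\|\xi(I)\|^2\Big)^{1/2}\le8\sqrt{\ell+1}\,\Xi Y.
\]
There are $\ell+1$ lengths, so \eqref{eqEnergy} gives $Y\le16(\ell+1)^{3/2}\Xi$. Finally, $\|y_n\|=\|v([N])\|\le Y$. \qed

\subsection{Proof of Proposition \ref{propOracle}}

We use induction over segments and, at the start of an episode, over the levels $1,\dots,L$. Consider a level-$j$ plan made in episode $k$, and assume all earlier plans are valid. Then \eqref{eqBudget} holds for the completed segments. Below, $\cD$ is any consulted dataset, $i$ is its level, and $\|\cdot\|=\|\cdot\|_{\Lambda_\cD}$. We drop the index $\cD$ where possible. By (E3), $|\phi(z)^\trans w|\le2u_i(z)\|w\|$ for all $w$.

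{\bf Step 1: error on $J$.} For $t\in\cD$, (V3) for the plan in force at step $t$ gives $\V_tJ\le2/\omega_t+2\V_t(J-W)$. By \eqref{eqCoefficient} and \eqref{eqBudget},
\begin{equation}\label{eqSigma}
\sigma_\cD(J)^2\le2+O(\bar R/\rho^2)\lesssim1.
\end{equation}
We have $\hat GJ-GJ=\Lambda_\cD^{-1}(E_\cD J-GJ/d)$ and $\|GJ/d\|_{\Lambda_\cD^{-1}}\le2$. For a design set, (E2) bounds $|\phi(z)^\trans(\hat GJ-GJ)|$ by $O(\sqrt{d\iota})u_i(z)$. For a holdout set, (E5) bounds it by $O(\sqrt{\kappa\iota})u_i(z)$ when $s\notin\cB_k$. In both cases,
\begin{equation}\label{eqFirst}
|\phi(z)^\trans(\hat GJ-GJ)|\le b_\cD(z)/2\qquad(s\notin\cB_k).
\end{equation}

{\bf Step 2: admissible functions.} Let $U$ now denote the floor of the current plan. Call $V\in\cV$ \emph{admissible} if $V\ge U$ and $V$ satisfies (V1) at level $j$ outside $\cB_k$. We show that such a $V$ is $O(\bar R)$-regular at level $i$.

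The function $o_V$ vanishes outside $\cB_k$, and in particular at initial states. Every other $s_t$ equals $s_{t-1}'$. Hence \eqref{eqChernoff}, applied to all steps so far, gives
\[
\sum_{t\in\cH_i}(\Delta_V(z_t))_-\le\sum_to_V(s_t')\lesssim\bar Te^{-\iota}+D\lesssim\bar R.
\]
If $i\le2$, level $i$ has $O(\bar R)$ segments, so $X_i(V)\lesssim\bar R$. If $i\ge3$, then $V\ge W_{j-1}^k\ge W_{i-1}^k$. By Claim \ref{clmCompare}, $V(s_1^{k'})\ge W_{i-2}^{k'}(s_1^{k'})$ for all $k'<k$. So (E4) and \eqref{eqBudget} give $X_i(V)\le4X_{i-2}(W)+O(\sqrt{K\iota})\lesssim\bar R$.

Lemma \ref{lemVariance} and \eqref{eqRegression} now apply. For admissible $V,V'$ and $h\in\{1,1/2,1/4,\dots,1/N\}$,
\begin{equation}\label{eqSecond}
\V_\cD(V-J)\lesssim\bar R,\qquad\|(\hat\mu-\mu)(V-J)\|\lesssim1,\qquad\|(\hat\mu-\mu)\clip_h(V-V')\|\lesssim\sqrt h.
\end{equation}

{\bf Step 3: the lag.} We prove by induction on $n$ that $V_n$ is admissible. This holds for $V_0=U$, because either $U=0$, or $U$ satisfies (V1) with $x_{j-1}\ge x_j$. Set $V_{-1}=V_0$, and suppose $V_0,\dots,V_{n-1}$ are admissible.

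The definition of $\mathcal P$ ensures that each $Q_p(s_t',a)$ changes by at most $1/N$ per iteration, and so does the ceiling. Therefore
\begin{equation}\label{eqSpeed}
|V_p(s_t')-V_{p-1}(s_t')|\le1/N\qquad(t\in\cD,\ 0\le p\le N).
\end{equation}
For a dyadic interval $I=\{p+1,\dots,q\}\subset[n]$, define $g_I=\clip_{|I|/N}(V_{q-1}-V_{p-1})$. By \eqref{eqSpeed}, the clipping has no effect at the stored next states.

For $p\in[n]$, let $\xi_p=(\mu-\hat\mu)g_{\{p\}}$. Since $|\phi^\trans\mu g_{\{p\}}|=|Pg_{\{p\}}|\le1/N$, the point $w_{p-1}+\mu g_{\{p\}}$ is feasible at iteration $p$. Its lag is
\[
w_{p-1}+\mu g_{\{p\}}-\hat GV_{p-1}=y_{p-1}+\mu g_{\{p\}}-\hat\mu(V_{p-1}-V_{p-2})=y_{p-1}+\xi_p.
\]
So the lags have the form required by Lemma \ref{lemTrack}, and it remains to bound $\xi(I)$.

For a dyadic $I'\subset[n]$ with halves $I_1',I_2'$, let $f_{I'}=g_{I'}-g_{I_1'}-g_{I_2'}$. This test function is bounded by $2|I'|/N$ and vanishes at the stored next states. Thus $\hat\mu f_{I'}=0$, and \eqref{eqUnseen} gives $\|\mu f_{I'}\|\lesssim|I'|/N$. Telescoping over the dyadic subintervals of $I$ and using \eqref{eqSecond},
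\[
\|\xi(I)\|=\Big\|(\mu-\hat\mu)g_I-\sum_{I'\subset I,\ |I'|\ge2}\mu f_{I'}\Big\|\lesssim\sqrt{\frac{|I|}N}+\frac{\ell|I|}N\lesssim\iota\sqrt{\frac{|I|}N}.
\]
Lemma \ref{lemTrack} gives $\|y_n\|\lesssim\iota^{5/2}$. In particular, $\|w_n\|_2\le2d\bar T^2+\sqrt d\|y_n\|\le d\bar T^3$. This holds for every consulted $\cD$, so $V_n\in\cV$.

{\bf Step 4: the next iterate.} By \eqref{eqUnseen}, \eqref{eqSpeed}, and $N\ge\bar T$, we have $\|\mu(V_n-V_{n-1})\|\lesssim1$. Write
\[
w_n-GV_n=(\hat GJ-GJ)+y_n+(\hat\mu-\mu)(V_{n-1}-J)+\mu(V_{n-1}-V_n).
\]
The last three terms have total norm $O(\iota^{5/2})$, while $b_\cD\ge\iota^3u_i$. With \eqref{eqFirst}, this gives $|\phi(z)^\trans w_n-(c+PV_n)(z)|\le b_\cD(z)$ for $s\notin\cB_k$. Taking the maximum over consulted datasets, we obtain at these states
\begin{equation}\label{eqQ}
c+PV_n-x_j-2b_j\le Q_n\le c+PV_n-x_j.
\end{equation}
Now let $s\notin\cB_k$ and $V_n(s)>0$. If $V_n(s)>U(s)$, then $V_n(s)\le\min_aQ_n(s,a)$, and \eqref{eqQ} gives $\Delta_{V_n}(s,\cdot)\ge x_j(s,\cdot)$. If $V_n(s)=U(s)$, then $\Delta_{V_n}(s,\cdot)\ge\Delta_U(s,\cdot)\ge x_j(s,\cdot)$, because $V_n\ge U$. So $V_n$ is admissible, which completes the induction on $n$.

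{\bf Step 5: the output.} The output $W=V_N$ is admissible, so it satisfies (V1). The ceiling is inactive at $n=N$, so $W\ge\Pi\min_aQ_N$. If $W(s)<1$, it follows that $W(s)\ge Q_N(s,\pi(s))$, and \eqref{eqQ} gives (V2).

For (V3), take $\cD=\cD_j$. By \eqref{eqSigma}, \eqref{eqSecond}, and \eqref{eqCoefficient},
\[
\sigma_\cD(W^2)\le2\sigma_\cD(W)\le2\sigma_\cD(J)+2\sigma_\cD(W-J)\lesssim1.
\]
Hence the first bound in \eqref{eqRegression} yields
\[
|\hat v-\V W|\le|\phi^\trans(\hat\mu-\mu)(W^2)|+2|\phi^\trans(\hat\mu-\mu)W|\le O(\sqrt D)\,u_j\le\rho u_j.
\]
The plan is therefore valid. \qed

\subsection{Proof of Theorem \ref{thmMain}}

Conditionally on the past, the initial states of each run are fixed. Since $\sum_B\delta/(2B)\le\delta$, the events $\cE$ of all runs occur together with probability at least $1-\delta$. Assume they do. By Propositions \ref{propRegret} and \ref{propOracle}, \eqref{eqRun} holds throughout the first $\bar T$ steps of each run.

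A run with $\bar T$ steps would have rescaled cost at least $\bar Tc_{min}/B\ge K+\iota^2\bar R$. This contradicts \eqref{eqRun}, so every run ends sooner. If $B>B_\star$, Claim \ref{clmCompare} and \eqref{eqJ} give $W\le J<1$ at all visited states, and the run is not abandoned. Hence every run has $B\le2B_\star$, and the last run completes episode $K$.

Multiply \eqref{eqRun} by $B$ and sum over runs. Each original initial state contributes $BJ(s_1^k)\le J^\star(s_1^k)$ once. Each restart contributes one additional initial state, worth at most $B$. Therefore
\[
R(K)\lesssim\sum_{B\le2B_\star}B\iota\bar R=\tilde O\big(B_\star\sqrt{d\kappa K}+B_\star d^5\big).
\]
Claim \ref{clmPotential} bounds the number of episodes with more than one segment. It also shows that a run has at most $K+d^3\iota^4$ segments, so Remark \ref{remComplexity} bounds the running time. \qed

\section{Other proofs}\label{appOther}

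\subsection{Proof of Lemma \ref{lemEvent}}

We use the following form of the inequality of \citet{freedman}. Let $Z_t$ be martingale differences with $|Z_t|\le b$, and let $v_n$ be the sum of their first $n$ conditional variances. For $0<\lambda\le1/b$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eqFreedman}
\Big|\sum_{t\le n}Z_t\Big|\le\lambda v_n+x/\lambda\qquad\text{for all }n.
\end{equation}
A union bound over $\lambda=2^{-i}/b$, $0\le i\le\ell$, shows that with probability at least $1-2(\ell+1)e^{-x}$,
\begin{equation}\label{eqBernstein}
\Big|\sum_{t\le n}Z_t\Big|\lesssim\sqrt{xv_n}+bx\qquad\text{for all }n\le\bar T.
\end{equation}
Each failure probability below is at most $e^{-\iota}$ times a fixed polynomial in $\bar T$. Their sum is at most $\delta/(2B)$ for large $C$. All nets have radius $\bar T^{-10}$, so the resulting approximation errors are absorbed by the stated bounds.

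{\bf Covering:} A member of $\cV$ is specified by $j$, $n$, at most $L^2$ vectors, and at most $L$ matrices. Changing the vectors by $\epsilon$ in Euclidean norm and the matrices by $\epsilon^2$ in operator norm changes the function by at most $(1+\gamma+\iota\beta)\epsilon$ in supremum norm. So the log covering number of $\cV$ is $O((L^2d+Ld^2)\iota)=O(D)$. Test functions are $O(1)$-Lipschitz images of at most three members of $\cV$, so the same bound holds for them.

{\bf Proof of (E1):} The coin of a segment is independent of its transitions. We may thus reveal it when the segment begins, which makes membership in each set $\cH$ predictable. Apply \eqref{eqBernstein} to each function in the net, with $x$ a sufficiently large multiple of $D$. No net is needed for $J$, or for the segment-dependent functions, which are predictable.

{\bf Proof of (E3):} This time, reveal each coin after its segment. Fix a level $j$ and a unit vector $y$. Let $a=y^\trans\Lambda_{\cD_j}y$ and $a'=y^\trans\Lambda_{\cD_j'}y$. Then $a-a'=\sum_l\epsilon_lq_l$, where $\epsilon_l=\pm1$ is the coin of segment $l$ and $q_l$ is the sum of $\omega_t(y^\trans\phi_t)^2$ over that segment. Cauchy--Schwarz gives $q_l\le2\zeta a$.

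Apply \eqref{eqBernstein} to $\sum_l\epsilon_l\min\{q_l,2\zeta h\}$, with $x$ a large multiple of $d\iota$. Do so for all $y$ in a net of the sphere and all powers of two $h\in[1/d,4\bar T^2]$. For the value of $h$ with $a\le h<2a$, the truncation is inactive and $\sum_lq_l^2\le2\zeta a(a+a')$. Hence
\[
|a-a'|\lesssim\sqrt{d\iota\zeta\,a(a+a')}+d\iota\zeta a\lesssim\frac{a+a'}{\sqrt{d\iota}}.
\]
This extends from the net to all unit vectors by \eqref{eqBasic}, and gives (E3) for large $C$.

{\bf Proof of (E2):} Reveal coins at the start of segments again. Apply \eqref{eqBernstein} to
\[
\sum_{t\in\cD}\clip_{2/\rho}(\omega_ty^\trans\phi_t)\,\eta_t(f),
\]
for $f$ in the net of test functions and $y$ in a net of the ball of radius $\sqrt d$. If $\|y\|_{\Lambda_\cD}\le1$, then $y$ lies in this ball, and on (E3) the clipping is inactive by \eqref{eqCoefficient}. Taking the supremum over such $y$ gives $\|E_\cD f\|_{\Lambda_\cD^{-1}}\lesssim\sqrt D\sigma_\cD(f)+Dh/\rho+1/N$. This is (E2), since $D\le\rho$. For $f=J$, only $y$ needs a net, so $d\iota$ replaces $D$.

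{\bf Proof of (E4):} The expected number of episodes with $j_k\le2$ is at most $3K/(2^L-1)\le3$, so the first statement follows from \eqref{eqFreedman}. The number $(J-W_i^k)(s_1^k)\in[-1,1]$ is determined before $j_k$ is drawn. Its products with $\mathbf 1(j_k=j)-2^{j-i}\mathbf 1(j_k=i)$ are therefore martingale differences bounded by $4$. The second statement follows from \eqref{eqBernstein} with $x=\iota$.

{\bf Proof of (E5):} If $\kappa=d$, take $\cB_k=\emptyset$ and use (E2) and (E3). Assume now that $\kappa=\log_2A<d$.

\emph{Independence.} For each episode, draw in advance its level, the coin of its first segment, and an independent random stream that generates the transitions of that segment. Consider an auxiliary process that plays only first segments. When $W(s)=1$, it ends the segment and proceeds to the next episode. Its segments are finite, since $\omega u_j^2$ has a positive minimum over pairs within each segment. The initial states are fixed and level $0$ affects no other level. So this process agrees with the first segments of the actual run for as long as the run lasts.

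Fix $i\in[L]$. Condition on all levels and coins, and on all streams except those of the level-$i$ holdout segments. Plans at levels $1,\dots,i$ use neither $\cD_i'$ nor any higher level. By induction over episodes, the conditioning therefore determines $\cD_i$ and the datasets of levels $1,\dots,i-1$ at all times. It thus determines the policy, weight function, and stopping rule of every level-$i$ segment. The remaining streams are still independent. Hence the variables $\eta_t(J)$ for $t\in\cD_i'$, listed in order, are martingale differences with conditional variances $\V_tJ$.

\emph{A single state.} Fix also $k$ and $z=(s,a)$. Use the data at the start of episode $k$, and write $\Lambda=\Lambda_{\cD_i}$ and $E=E_{\cD_i'}J$. The vector $y=\Lambda^{-1}\phi(z)/u_i(z)$ is determined by the conditioning. It has $\|y\|_\Lambda=1$, so $\omega_t|y^\trans\phi_t|\le1/\rho$ for $t\in\cD_i'$. Apply \eqref{eqFreedman} with $x=\log A+3\iota$ and $\lambda=\sqrt x\le\rho$. With probability at least $1-2e^{-x}$,
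\begin{equation}\label{eqPointwise}
|y^\trans E|\le\sqrt x\Big(1+\sum_{t\in\cD_i'}(\omega_ty^\trans\phi_t)^2\V_tJ\Big).
\end{equation}
Let $\cB_k$ be the set of states for which \eqref{eqPointwise} fails for some action, some level, and some episode up to $k$. This set is determined when episode $k$ begins. Each fixed state belongs to $\cB=\bigcup_k\cB_k$ with probability at most $2KLe^{-3\iota}$.

\emph{All transitions.} Choose a barycentric spanner of the features \citep{awerbuch}. This is a list of at most $d$ pairs $z^{(p)}$ such that every $\phi(z)$ is a combination of the $\phi(z^{(p)})$ with coefficients in $[-1,1]$. By linearity, $P(\cB|z)\le\sum_pP(\cB|z^{(p)})$ for all $z$. The right side has expectation at most $2dKLe^{-3\iota}$. By Markov's inequality, it exceeds $e^{-\iota}$ with probability at most $2dKLe^{-2\iota}$.

A union bound excludes the initial states from $\cB$. Whenever $\max_zP(\cB_k|z)\le e^{-\iota}$, each step of episode $k$ enters $\cB_k$ with conditional probability at most $e^{-\iota}$. Excluding such visits costs a further $\bar Te^{-\iota}$.

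\emph{Changing the matrix.} Let $s\notin\cB_k$ and $\sigma=\sigma_{\cD_i'}(J)$. By \eqref{eqPointwise} and (E3), $|\phi(z)^\trans\Lambda^{-1}E|\lesssim\sqrt{\kappa\iota}\,(1+\sigma^2)u_i(z)$. By (E3), and (E2) for $J$,
\[
\big|\phi(z)^\trans(\Lambda_{\cD_i'}^{-1}-\Lambda^{-1})E\big|\le\frac{u_i(z)}{\sqrt d}\|E\|_{\Lambda^{-1}}\lesssim(\sqrt\iota\,\sigma+1)\,u_i(z).
\]
Adding these two bounds proves (E5). \qed

\end{document}
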